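\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}

\title{Private Medians and Interior Points from a Single Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aliakbarpour, Silver, Steinke, and Ullman (ITCS 2024) proved that an interior point of a distribution on $\R$ can be found with differential privacy if its normalized variance is at most $C$, and proved a companion theorem for approximate medians. We give a short proof of both results, in which each pair of samples votes for a point between them and one private histogram selects a popular vote. The proof also lowers the dependence on $C$ for interior points from $C^3\sqrt{\log C}$ to $C$.
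\end{abstract}

\section{Introduction}

Few statistical tasks ask for less than the \emph{interior point problem}: given samples from a distribution $P$ on $\R$, name a number between the smallest sample and the largest. Yet Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15} proved that under \emph{differential privacy}~\cite{DMNS06} no finite sample size works for every $P$. The same is therefore true of estimating a median.

One way around this obstacle is to restrict the domain. On a domain of size $T$, the sample complexity grows roughly like $\log^* T$~\cite{BNSV15,KLMNS20,CLNSS23}. Another is to restrict the distribution, for instance to a Gaussian~\cite{KV18} or to one with positive density near its median~\cite{DL09,TVZ20}. Aliakbarpour, Silver, Steinke, and Ullman~\cite{ASSU24} showed that a mild moment condition suffices. They say that $P$, with mean $\mu$, has \emph{$C$-bounded normalized variance} if
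\begin{equation}\label{eq:bounded}
\frac{\E_{X\gets P}[|X-\mu|^2]}{\E_{X\gets P}[|X-\mu|]^2}\le C.
\end{equation}
We reprove their two theorems by means of a simpler algorithm.

\begin{thm}[Informal]\label{thm:intro-ip}
Under condition~\eqref{eq:bounded}, an interior point can be found with $(\eps,\delta)$-differential privacy and failure probability $\beta$ from $O\big(C\,(\eps^{-1}\ln(1/\delta)+\ln(2/\beta))\big)$ samples. The algorithm does not need to know $C$.
\end{thm}

\begin{thm}[Informal]\label{thm:intro-med}
If the central $2\alpha$ of the mass of $P$ satisfies~\eqref{eq:bounded}, then an $\alpha$-approximate median can be found with $(\eps,\delta)$-differential privacy and failure probability $\beta$ from $O\big(C\ln(1/\delta)/(\alpha\eps)+C^2\ln(2/\beta)/\alpha^2\big)$ samples.
\end{thm}

Where these bounds have a factor $C$, Theorems~3.1 and~4.1 of~\cite{ASSU24} have $C^3\sqrt{\log C}$. The $C^2/\alpha^2$ term is the same as theirs.

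\subsection{Technical Overview}

The proof in~\cite{ASSU24}, which is the only earlier proof we know, follows the two-stage plan of Karwa and Vadhan~\cite{KV18}. A first histogram groups the distances between paired samples by powers of two, in order to estimate $\E|X-\mu|$. That estimate sets the bin width of a second histogram, in which one must find two heavy bins. The analysis has to bound the estimate from above and below, and to locate mass on both sides of the mean. For medians it must also show that~\eqref{eq:bounded} survives trimming the tails.

Our algorithm estimates no scale. Each pair of samples $a<b$ picks its own grid, with spacing the largest power of two not exceeding $b-a$, and \emph{votes} for the first grid point in $[a,b)$. Every vote is already an interior point, so it is enough that some vote be popular. The reason one is popular is that, among pairs lying on opposite sides of the mean, each grid offers only four possible votes. If no vote had probability above $p$, then by a geometric series those pairs at distance at most $T$ would contribute only $O(pT)$ to the expected distance. Condition~\eqref{eq:bounded} then forces $p=\Omega(1/C)$.

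For medians we trim the sample as in~\cite{ASSU24}. Trimming a little too much lowers the probability of the popular vote only a little, by a union bound, so we never examine the moments of a trimmed distribution.

Several ingredients are borrowed. Grouping pair distances by powers of two comes from~\cite{KV18,ASSU24}, and pairs are compared through their binary expansions in the RecPrefix algorithm of~\cite{BNSV15}. Our second-moment truncation is the one in the Paley--Zygmund inequality. It is used in~\cite[Lemma~3.5]{ASSU24} to find a popular \emph{scale}, and our identity~\eqref{eq:straddle} refines the lower bound in their Lemma~3.3. The trimming margin and the conditioning on two order statistics in Section~\ref{sec:med} are also theirs. What we add is the vote, and the observation that a single \emph{point} is popular.

\section{Preliminaries}

We write $\x\gets P^n$ for a list of $n$ independent samples from $P$, and $x_{(1)}\le\dots\le x_{(n)}$ for its sorted entries. The indicator of an event $A$ is $\I_A$. A \emph{power of two} is a number $2^j$ with $j\in\mathbb{Z}$, and $\Y$ is the countable set of integer multiples of powers of two. Throughout, $\eps>0$ and $\delta,\beta\in(0,1)$, and
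\[
L:=\eps^{-1}\ln(1/\delta)+\ln(2/\beta),\qquad \tau:=1+2\eps^{-1}\ln(1/\delta).
\]
Since $2\ln 2>1$, we have $\tau<2L$.

\subsection{Background}

\begin{defn}[\cite{DMNS06}]
Two lists of equal length are \emph{neighbors} if they agree in all but at most one position. An algorithm $\mathcal{A}$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal{A}(\x)\in S]\le e^\eps\Pr[\mathcal{A}(\x')\in S]+\delta$ for all neighbors $\x,\x'$ and all sets $S$ of outputs.
\end{defn}

Our only privacy tool is the standard thresholded histogram~\cite{KKMN09,BNS16}, with truncated Laplace noise~\cite{GDGK18}. Appendix~\ref{app:hist} contains its short proof.

\begin{lem}[Private Histograms]\label{lem:hist}
There is an $(\eps,\delta)$-differentially private algorithm \textup{\texttt{select}} that, given a list with entries in $\Y\cup\{\bot\}$, returns $\bot$ or an entry of the list. It does not return $\bot$ if some $y\in\Y$ occurs more than $2\tau$ times.
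\end{lem}

We also use two tail bounds for a binomial variable $B$ with $n$ trials and mean $M$. Chernoff's bound is $\Pr[B\le M/2]\le e^{-M/8}$. Hoeffding's bound says that for $\gamma>0$, each of $\Pr[B\ge M+\gamma n]$ and $\Pr[B\le M-\gamma n]$ is at most $e^{-2\gamma^2n}$.

\subsection{Problem Definitions}

\paragraph{The interior point problem.}
A number $y$ is an \emph{interior point} of $\x$ if $x_{(1)}\le y\le x_{(n)}$. When $\x\gets P^n$, such a number almost surely also lies between the infimum and supremum of the support of $P$. We call $P$ \emph{$C$-bounded} if $0<\E|X-\mu|<\infty$ and~\eqref{eq:bounded} holds. This requires $C\ge1$.

\paragraph{Approximate medians.}
Let $F$ be the distribution function of $P$, and let $Q(u):=\inf\{y: F(y)\ge u\}$ for $u\in(0,1)$. The function $Q$ is nondecreasing and satisfies
\begin{equation}\label{eq:quantile}
Q(u)\le y\iff u\le F(y).
\end{equation}
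In particular $Q(U)$ has distribution $P$ when $U$ is uniform on $(0,1)$. For $\alpha\in(0,\frac12)$, an \emph{$\alpha$-approximate median} is a number $y$ with $|F(y)-\frac12|\le\alpha$. The \emph{middle slice} $P_\alpha$ is the distribution of $Q(U)$ for $U$ uniform on $(\frac12-\alpha,\frac12+\alpha)$. This is $P$ conditioned to lie between $Q(\frac12-\alpha)$ and $Q(\frac12+\alpha)$, except that an atom at either endpoint is split so that exactly $2\alpha$ of the mass is kept. Appendix~\ref{app:conv} compares our conventions with those of~\cite{ASSU24}.

\section{Interior Point Algorithm}

For real numbers $a<b$, define their \emph{vote} by
\[
v(a,b)=v(b,a):=w\lceil a/w\rceil,\qquad\text{where $w$ is the power of two with } w\le b-a<2w.
\]
Equal numbers abstain: $v(a,a):=\bot$. Rounding up to a multiple of $w$ adds less than $w$, so
\begin{equation}\label{eq:between}
a\le v(a,b)<b\qquad\text{whenever } a<b.
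\end{equation}

\begin{thm}\label{thm:ip}
Algorithm~\ref{alg:ip} is $(\eps,\delta)$-differentially private. If $P$ is $C$-bounded, $n\ge 3072\,CL$, and $\x\gets P^n$, then its output is an interior point of $\x$ with probability at least $1-\beta$.
\end{thm}

\begin{algorithm}[H]
\caption{\texttt{interior-point}$(\x;\eps,\delta)$}\label{alg:ip}
\DontPrintSemicolon
Let $y_i=v(x_{2i-1},x_{2i})$ for $i=1,\dots,\lfloor n/2\rfloor$.\;
\KwRet \texttt{select}$(y_1,\dots,y_{\lfloor n/2\rfloor})$.\;
\end{algorithm}

\begin{proof}[Proof (Theorem~\ref{thm:ip})]
Changing one sample changes at most one vote, so privacy follows from Lemma~\ref{lem:hist}. Any output other than $\bot$ is a vote, and hence an interior point by~\eqref{eq:between}. Proposition~\ref{prop:popular} below gives a vote of probability at least $1/(128C)$. As $3072=24\cdot128$, Proposition~\ref{prop:find} then shows that the output is $\bot$ with probability at most $\beta/2$.
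\end{proof}

\subsection{Some Vote Is Popular}

The next proposition is the only place where the moment condition is used.

\begin{prop}\label{prop:popular}
Let $X,X'$ be independent samples from a $C$-bounded distribution. Then some $y\in\Y$ satisfies $\Pr[v(X,X')=y]\ge 1/(128C)$.
\end{prop}

\begin{proof}
Let $p:=\max_{y\in\Y}\Pr[v(X,X')=y]$, which exists because these probabilities have a finite sum. Put $\mu:=\E X$, $m:=\E|X-\mu|$, and $D:=|X-X'|$. Let $A$ be the event that exactly one of $X,X'$ exceeds $\mu$.

The positive and negative parts of $X-\mu$ have equal expectations, so each has expectation $m/2$. By symmetry and independence,
\begin{equation}\label{eq:straddle}
\E[D\,\I_A]=2\,\E\big[\big((X-\mu)+(\mu-X')\big)\I_{X'\le\mu<X}\big]
=m\Pr[X'\le\mu]+m\Pr[X>\mu]=m.
\end{equation}
Distances above $T:=4Cm$ account for at most half of this, since
\begin{equation}\label{eq:long}
\E[D\,\I_{D>T}]\le\frac{\E[D^2]}{T}=\frac{2\,\E[|X-\mu|^2]}{T}\le\frac{2Cm^2}{T}=\frac m2.
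\end{equation}

Now fix a power of two $w$, and suppose that $A$ holds and $w\le D<2w$. Both $\mu$ and the vote lie between $X$ and $X'$, so the vote is a multiple of $w$ in $(\mu-2w,\mu+2w)$. There are at most four such multiples. Hence
\[
\Pr[A\text{ and }w\le D<2w]\le 4p.
\]
On $A$ we have $D>0$, and the powers of two $w\le T$ sum to at most $2T$. So~\eqref{eq:straddle} and~\eqref{eq:long} give
\[
\frac m2\le\E[D\,\I_A\,\I_{D\le T}]\le\sum_{w\le T}2w\cdot4p\le16\,pT=64\,pCm.
\]
Thus $p\ge1/(128C)$.
\end{proof}

\subsection{Finding an Interior Point, Given a Popular Vote}

\begin{prop}\label{prop:find}
Let $X,X'$ be independent samples from any distribution $R$, and suppose that $\Pr[v(X,X')=y]\ge p>0$ for some $y\in\Y$. If $n\ge24L/p$ and $\x\gets R^n$, then Algorithm~\ref{alg:ip} returns $\bot$ with probability at most $\beta/2$.
\end{prop}

\begin{proof}
Since $n\ge2$, there are $\lfloor n/2\rfloor\ge n/3$ pairs. The number of votes for $y$ is therefore binomial with mean at least $8L$. By Chernoff's bound it exceeds $4L>2\tau$, except with probability $e^{-L}\le\beta/2$. Now apply Lemma~\ref{lem:hist}.
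\end{proof}

\section{Medians}\label{sec:med}

\paragraph{Overview of Algorithm~\ref{alg:med}.}
We keep slightly fewer than $2\alpha n$ central samples, so that with high probability they all come from the middle slice. We shuffle them, which matters for both privacy and accuracy, and pass them to Algorithm~\ref{alg:ip}.

\medskip
\begin{algorithm}[H]
\caption{\texttt{median}$(\x;\eps,\delta,\alpha,C)$}\label{alg:med}
\DontPrintSemicolon
Let $\gamma=\alpha/(1024C)$ and $r=\lceil(\frac12-\alpha+\gamma)n\rceil$. If $n-2r<2$, return $\bot$.\;
Let $\x_0$ be $x_{(r+1)},\dots,x_{(n-r)}$ in uniformly random order.\;
\KwRet \texttt{interior-point}$(\x_0;\eps,\delta)$.\;
\end{algorithm}

\begin{thm}\label{thm:med}
Let $\alpha\in(0,\frac12)$ and $C\ge1$. Algorithm~\ref{alg:med} is $(\eps,\delta)$-differentially private. If $P_\alpha$ is $C$-bounded and $\x\gets P^n$ with
\[
n\ge2^{21}\left(\frac{C\ln(1/\delta)}{\alpha\eps}+\frac{C^2\ln(2/\beta)}{\alpha^2}\right),
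\]
then its output is an $\alpha$-approximate median of $P$ with probability at least $1-\beta$.
\end{thm}

\begin{proof}
For privacy we may assume $n-2r\ge2$. Let $z_1\le\dots\le z_{n-1}$ be the entries shared by two neighboring inputs. From either input the algorithm keeps $z_{r+1},\dots,z_{n-r-1}$ and one more value, namely the unshared entry clipped to $[z_r,z_{n-r}]$. List the kept values in this order and apply the same random permutation to both lists. For each permutation the results are neighbors, so privacy follows from Theorem~\ref{thm:ip} by averaging.

For accuracy, note that the assumption on $n$ gives
\begin{equation}\label{eq:n}
n-2r\ge2(\alpha-\gamma)n-2\ge\alpha n\ge24\cdot256\,CL
\qquad\text{and}\qquad
4e^{-2\gamma^2n}\le4(\beta/2)^4\le\beta/2.
\end{equation}
Write $x_i=Q(U_i)$ with $U_1,\dots,U_n$ independent and uniform on $(0,1)$, so that $x_{(i)}=Q(U_{(i)})$. Put $s:=U_{(r)}$ and $t:=U_{(n+1-r)}$. By Lemma~\ref{lem:order} below, with probability at least $1-\beta/2$,
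\begin{equation}\label{eq:good}
\tfrac12-\alpha<s\le\tfrac12-\alpha+2\gamma
\qquad\text{and}\qquad
\tfrac12+\alpha-2\gamma\le t<\tfrac12+\alpha.
\end{equation}
Condition on any such $s,t$. By the same lemma, the entries of $\x_0$ are independent, and each is $Q$ applied to a uniform point of $(s,t)$.

Let $y$ be the popular vote for $P_\alpha$ given by Proposition~\ref{prop:popular}. Let $U,U'$ be independent and uniform on $(\frac12-\alpha,\frac12+\alpha)$. Each of them misses $(s,t)$ with probability at most $4\gamma/(2\alpha)=1/(512C)$, so
\[
\Pr\big[v(Q(U),Q(U'))=y\;\big|\;U,U'\in(s,t)\big]\ge\frac1{128C}-\frac2{512C}=\frac1{256C}.
\]
The left side is the probability that a pair from $\x_0$ votes for $y$. By Proposition~\ref{prop:find} and~\eqref{eq:n}, the output is $\bot$ with conditional probability at most $\beta/2$.

By~\eqref{eq:between}, any other output $\hat y$ satisfies $Q(s)\le\hat y<Q(t)$. By~\eqref{eq:quantile} this means $s\le F(\hat y)<t$, so $\hat y$ is an $\alpha$-approximate median. The total failure probability is at most $\beta$.
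\end{proof}

It remains to verify two standard facts about order statistics.

\begin{lem}\label{lem:order}
In the notation above, \eqref{eq:good} fails with probability at most $4e^{-2\gamma^2n}$. Given $s$ and $t$, the values $U_{(r+1)},\dots,U_{(n-r)}$, taken in uniformly random order, are independent and uniform on $(s,t)$.
\end{lem}

\begin{proof}
The number of $U_i$ that are at most $u$ is binomial with mean $un$, and $s\le u$ exactly when this number is at least $(\frac12-\alpha+\gamma)n$. Apply Hoeffding's bound at $u=\frac12-\alpha$ and at $u=\frac12-\alpha+2\gamma$. It shows that each inequality for $s$ fails with probability at most $e^{-2\gamma^2n}$. Replacing every $U_i$ by $1-U_i$ gives the same for $t$.

The sorted sample has constant density on $\{0<u_1<\dots<u_n<1\}$. Given $s$ and $t$, its middle coordinates therefore have constant density on $\{s<u_{r+1}<\dots<u_{n-r}<t\}$. This is the law of $n-2r$ independent uniform points of $(s,t)$ after sorting, and a random permutation undoes the sorting.
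\end{proof}

\appendix
\section{Appendix}

\subsection{Private histograms}\label{app:hist}

\begin{proof}[Proof (Lemma~\ref{lem:hist})]
Let $c_y$ count the occurrences of $y\in\Y$. For each $y$ in the list, draw an independent $Z_y$ with density proportional to $e^{-\eps|z|/2}$ on $[-\tau,\tau]$. Return the smallest such $y$ with $c_y+Z_y>\tau$, or $\bot$ if there is none. A count above $2\tau$ always passes this test.

A count of zero could never pass, so for privacy we may imagine that every $y\in\Y$ receives noise. Changing one entry changes at most two counts, each by one. The joint densities of these noisy counts under the two inputs are within a factor $e^\eps$ wherever both are positive. Under either input, each changed noisy count falls outside its range under the other input with probability
\[
\Pr[Z_y>\tau-1]=\frac{e^{-\eps(\tau-1)/2}}{2}\cdot\frac{1-e^{-\eps/2}}{1-e^{-\eps\tau/2}}\le\frac\delta2.
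\]
So the bound $e^\eps$ holds outside an event of probability at most $\delta$. The remaining noisy counts are independent of these and have the same law under both inputs. Hence the output is $(\eps,\delta)$-differentially private.
\end{proof}

\subsection{Two conventions}\label{app:conv}

Our statements differ in form from those of~\cite{ASSU24} in two places. Each concerns a degenerate case in which the literal statement cannot hold. The proofs above do not use this subsection.

\paragraph{The confidence term.}
In~\cite{ASSU24} the role of $L$ is played by $L_0=\eps^{-1}\ln(1/\delta)+\ln(1/\beta)$. For $\beta\le\frac12$ we have $\ln(2/\beta)\le2\ln(1/\beta)$, so only constants are affected. As $\beta\to1$ and $\eps\to\infty$, however, a bound proportional to $L_0$ would allow $n=1$ with $\delta<1-\beta$. The only interior point is then the sample itself, and for continuous $P$ a private algorithm returns it with probability at most $\delta$.

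\paragraph{Atoms at the ends of the slice.}
In~\cite{ASSU24}, $P_\alpha$ is written as $P$ conditioned on the open interval $(Q(\frac12-\alpha),Q(\frac12+\alpha))$, and the proof of their Lemma~4.2 treats these endpoints as having no mass. In that case their definition agrees with ours. If endpoint atoms are allowed and simply discarded, the median theorem fails even without privacy. To see this, take $0<\eta<2\alpha$, spread mass $\frac12-\alpha+\eta$ uniformly on $[0,1]$, and put the rest at $1$. The conditional distribution is uniform, hence $\frac43$-bounded, and the $\alpha$-approximate medians form the interval $[Q(\frac12-\alpha),1)$. As $\eta\to0$ these intervals decrease to the empty set while the distributions converge in total variation. The success probability of any algorithm with a fixed sample size therefore tends to zero. With endpoint atoms split, Theorem~\ref{thm:med} needs no continuity assumption.

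\end{document}
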